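# HOW MANY MOMENTS DOES NONPARAMETRIC PREDICTION NEED? LOWER BOUNDS FOR A CLASS OF MARKOV TIME SERIES

Claude

*Autonomous unpublished manuscript*

Tran (1993) obtained the uniform rate $(n^{-1}\log n)^{1/(d+2)}$ for local averages under a moment of order $v>d+2$, and applied it to $m$-step prediction from $d$ lags. We study how far this moment condition can be lowered for Markov series of order $D\ge d$. The transition densities are assumed to lie within constant factors of one density, and the predictors up to horizon $m$ to be Lipschitz after a probability transform. For $D=d$, where ordinary Lipschitz continuity suffices, some estimator attains the rate if and only if $v\ge 1+1/\min(m,d+1)$. Thus longer horizons need fewer moments. For $D\ge d+3$ the condition is $v\ge2$ at every horizon. Whenever $m\le D+1$ or $D\le d+1$, we find the minimax rate for every $v>1$, up to a logarithmic factor.

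*Key words and phrases.* Minimax lower bound, multistep prediction, heavy tails, local average.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are observed from a real stationary series. Fix positive integers $d,m$, write $\mathbf X_t=(X_{t-d+1},\dots,X_t)$, and consider the predictor

$$\theta(\mathbf x)=E(X_m\mid \mathbf X_0=\mathbf x).$$

Errors are measured by the supremum $\|\cdot\|_\infty$ over $\mathbf C=[-1/2,1/2]^d$. Put $\delta_n=(n^{-1}\log n)^{1/(d+2)}$, which is the optimal rate of Stone (1982) for Lipschitz functions. The *direct local average* is the mean of those $X_{t+m}$ for which $\mathbf X_t$ is within distance $\delta_n$ of $\mathbf x$.

Truong and Stone (1992) proved the rate $\delta_n$ for mixing series with bounded responses, and asked whether boundedness could be weakened. Tran (1993) replaced it by a moment of order $v>d+2$, and illustrated his theorem with the predictor $\theta$. At this bandwidth, the conditions of Hansen (2008) for kernel estimators also require $v>d+2$, even under geometric mixing. In neither result does the moment condition depend on $m$.

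We show that the best possible condition does depend on $m$. Our setting is a Markov chain of order $D\ge d$ with two-sided bounds on its transition density and with Lipschitz predictors (Assumptions 1 and 2). For $D=d$ and $\mu=\min(m,d+1)$, there are three thresholds.

- The direct local average can miss the rate $\delta_n$ whenever $v<d+2$.
- An $m$-fold iterated local average attains it if $v>(d+2)/\mu$, and can miss it if $v<(d+2)/\mu$.
- No estimator attains it uniformly if $v<1+1/\mu$. Iterated averages of clipped observations attain it if $v\ge1+1/\mu$.

The gain survives when the forecaster omits one lag, $D=d+1$. It disappears when three or more are omitted.

Iterated smoothing was studied by Chen (1996) and by Chen, Yang and Hafner (2004), whose work is the closest to ours. They found a smaller asymptotic mean squared error than for direct smoothing, at the same rate. Cheikhi and Russo (2023) explain the analogous gain for finite chains by the pooling of trajectories. Mou and Qian (2024) give a lower bound showing that rarely visited states limit such pooling. Robust direct smoothers for mixing data are treated by Lovas and Tukora (2026). To our knowledge, the dependence of the minimax exponent on the horizon, the order and the tails is new.

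Several of our devices are borrowed. Rare large values are used in lower bounds for a mean by Devroye, Lerasle, Lugosi and Oliveira (2016), and truncation in upper bounds by Bubeck, Cesa-Bianchi and Lugosi (2013). Hidden random labels on cells or states appear in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) and in Foster, Krishnamurthy, Simchi-Levi and Xu (2021).

Our main construction attaches such labels to overlapping lag vectors. Apart from its first $D$ values, the sample then carries no information on the sign of $\theta(\mathbf x)$ unless pieces of it can be spliced into a path from $\mathbf x$ to a rare large value. Iterated averaging exploits spliced paths of this kind, which is why the bounds meet.

The results are stated in Section 2. Section 3 proves the lower bound, and Section 4 analyzes the estimators. A concentration inequality is proved in the Appendix.

**EXAMPLE 1.1.** Let $X_{t+1}=f_1(\mathbf X_t)+f_2(\mathbf X_t)\epsilon_{t+1}$, where $f_1,f_2$ are bounded and Lipschitz and $\inf f_2>0$. Let the $\epsilon_t$ be i.i.d. Student variables with more than $v$ degrees of freedom. Assumption 1 holds with $D=d$ and $q$ the Student density. The one-step predictor is $f_1$. The later predictors are Lipschitz by induction, because the transition density is a Lipschitz map from $R^d$ into $L_1$. Hence Theorem 2.4 applies.

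Take $d=4$ and $m=3$. Tran's condition is $v>6$. Iterated averages need only $v>2$, and with clipping they need only $v\ge4/3$.

## 2. Assumptions and main results

Fix $D\ge d$, $v>1$ and $M\ge1$. Write $\mathbf Z_t=(X_{t-D+1},\dots,X_t)$ and $\varphi_i(\mathbf z)=E(X_i\mid\mathbf Z_0=\mathbf z)$. Vectors carry the maximum norm.

**ASSUMPTION 1.** The series is a stationary Markov chain of order at most $D$, with transition density $p(y|\mathbf z)$. For some probability density $q$,

$$M^{-1}q(y)\le p(y|\mathbf z)\le Mq(y),\qquad \int|y|^vq(y)\,dy\le M.$$

Moreover $q\le M$ on $R$ and $q\ge M^{-1}$ on $[-1,1]$.

**ASSUMPTION 2.** The function $\theta$ is $M$-Lipschitz on $[-1,1]^d$. With $F$ the distribution function of $q$,

$$|\varphi_i(\mathbf z)-\varphi_i(\mathbf z')|\le M\max_l|F(z_l)-F(z'_l)|,\qquad 1\le i\le m.$$

Let $\mathscr P$ be the class of all such series. The density $q$ is unknown.

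**REMARK 2.1.** Members of $\mathscr P$ are geometrically strongly mixing, so they satisfy Tran's mixing condition with every exponent. They also satisfy his density bounds, with the bound on pairs restricted to lag vectors that do not overlap. (Overlapping lag vectors never have a joint density.) Assumption 1 makes the $\varphi_i$ bounded, so linear autoregressions with unbounded noise and bilinear models are in general not covered.

Define

$$w=\frac v{v-1},\qquad j=\min\{d,(m-1-D+d)_+\},\qquad k=d-j.$$

When $X_m$ is generated, $j$ coordinates of $\mathbf X_0$ have left the memory of the chain and $k$ remain. Put

$$\kappa=\max\Big\{d+2,\ k+w,\ \min\Big(d+w,\ \frac{d+w+jD}{j+1}\Big)\Big\}.\tag{2.1}$$

Below, $c$ and $C$ denote positive constants depending only on $d,D,m,v,M$.

**THEOREM 2.1.** *Let $M$ exceed a constant depending on $d,D,m,v$.*

(i) *If $m\le D+1$ or $D\le d+1$, then*

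$$\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\ \sup_{P\in\mathscr P}P\big[\|\tilde\theta_n-\theta\|_\infty\ge c\,n^{-1/\kappa}\big]\ge\tfrac14,\tag{2.2}$$

*where the infimum is over all estimators. If $\kappa=d+2$, or if $\kappa=k+w$ and $k\ge1$, then $n^{-1/\kappa}$ can be replaced by $(n^{-1}\log n)^{1/\kappa}$.*

(ii) *For all $m$ and $D$,* (2.2) *holds with $\kappa$ replaced by $\kappa_0=\max\{d+2,\,k+w,\,\min(d+w,D)\}$.*

We next define the estimator. It depends on a bandwidth $h$, a clipping level $B\le\infty$ and a small constant $\gamma=\gamma(d,D,m,M)$.

**DEFINITION 2.1.** Cut the sample into consecutive segments $0,\dots,m$ of length $\lfloor n/(m+1)\rfloor$. Let $T_i$ be the set of $t$ for which $X_{t-D+1},\dots,X_{t+m}$ lie in segment $i$. Divide $R$ into $\lceil1/h\rceil$ intervals at equally spaced empirical quantiles of segment 0. A *cell* is a product of these intervals.

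Let $T_1(\mathbf x)$ consist of the first $\nu_1=\lfloor\gamma nh^d\rfloor$ times in $T_1$ at which $\mathbf X_t$ is in the cell of $\mathbf x$. For $i\ge2$, let $T_i(\mathbf z)$ consist of the first $\nu=\lfloor\gamma nh^D\rfloor$ times in $T_i$ at which $\mathbf Z_t$ is in the cell of $\mathbf z$. If there are fewer such times, take them all.

Let $\tau$ be the projection onto $[-B,B]$, and put $\hat\varphi_0(\mathbf z)=\tau(z_D)$. The *iterated local average* $\hat\theta_n$ is given by

$$\hat\varphi_i(\mathbf z)=\frac1\nu\sum_{t\in T_{m+1-i}(\mathbf z)}\hat\varphi_{i-1}(\mathbf Z_{t+1})\quad(1\le i<m),\qquad \hat\theta_n(\mathbf x)=\frac1{\nu_1}\sum_{t\in T_1(\mathbf x)}\hat\varphi_{m-1}(\mathbf Z_{t+1}).$$

**THEOREM 2.2.** *For all $m$, $D\ge d$ and $v>1$ there are estimators $\hat\theta_n$, not depending on $q$, such that*

$$\sup_{P\in\mathscr P}P\big[\|\hat\theta_n-\theta\|_\infty>C(n^{-1}\log n)^{1/\kappa}\big]=O(n^{-2}).$$

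*In particular, the rate holds almost surely. If $\kappa>D$, one can take an iterated local average with finite $B$.*

Call $\delta_n$ *attainable* if $\sup_{\mathscr P}P[\|\tilde\theta_n-\theta\|_\infty>C\delta_n]\to0$ for some estimators $\tilde\theta_n$ and some $C$.

**COROLLARY 2.1.** *Let $M$ be as in Theorem* 2.1.

(i) *If $D\le d+1$, then $\delta_n$ is attainable if and only if $v\ge1+1/(j+1)$.*

(ii) *If $D\ge d+3$, or if $D=d+2$ and $m\le d+3$, then $\delta_n$ is attainable if and only if $v\ge2$.*

PROOF. The fraction in (2.1) is a weighted mean of $k+w$ and $D+1$. Hence $\kappa=\max(d+2,k+w)$ when $D\le d+1$, and this equals $d+2$ exactly when $w\le j+2$. This proves (i).

If $v\ge2$, then $\kappa=d+2$. Suppose $v<2$. If $D\ge d+3$, then $\kappa_0>d+2$. If $D=d+2$, then $\kappa>d+2$, and Theorem 2.1(i) applies for $m\le d+3$. □

**REMARK 2.2.** For $D\ge d+2$ the exponent has up to four regimes:

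| range of $w$ | $w\le2$ | $2\le w\le D-d$ | $D-d\le w\le D+1-k$ | $w\ge D+1-k$ |
|---|---|---|---|---|
| $\kappa$ | $d+2$ | $d+w$ | $(d+w+jD)/(j+1)$ | $k+w$ |

In the second regime, states are too seldom revisited for the Markov property to help. In the third, states are revisited, but most transitions between cells are never observed. When $D\ge d+2$ and $m>D+1$, our bounds $\kappa_0\le\kappa$ need not coincide, and where they differ we leave the exponent open.

The next theorem concerns averages without clipping. Its last part is the familiar effect of one outlier, included for comparison.

**THEOREM 2.3.** *Let $D\le d+1$, and let $\hat\theta_n$ be the iterated local average with $h=\delta_n$ and $B=\infty$.*

(i) *If $v>(d+2)/(j+1)$, then $\|\hat\theta_n-\theta\|_\infty=O(\delta_n)$ a.s. for every member of $\mathscr P$.*

(ii) *If $v<(d+2)/(j+1)$ and $M$ is large, then $\mathscr P$ contains an i.i.d. series for which the error is not $O_P(\delta_n)$.*

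(iii) *For the direct local average, the conclusion of* (ii) *holds whenever $v<d+2$.*

**THEOREM 2.4.** *Let $D=d$, and replace Assumption* 2 *by the condition that $\varphi_1,\dots,\varphi_m$ are $M$-Lipschitz on $R^d$. Then Theorems* 2.1, 2.2 *and* 2.3(i) *and Corollary* 2.1(i) *remain true, with the estimator modified as at the end of Section* 4.

## 3. Preliminaries and proof of the lower bound

If $D>d+m-1$, lowering $D$ to $d+m-1$ shrinks $\mathscr P$ and changes neither $j=0$ nor $\kappa$. Since $\kappa_0\le\kappa$, we may assume in this section that $D\le d+m-1$.

All our chains have the form

$$p(y|\mathbf z)=q(y)\{1+g(\mathbf z,y)\},\qquad |g|\le\tfrac12,\qquad\int g(\mathbf z,y)q(y)\,dy=0.\tag{3.1}$$

By Doeblin's condition such a chain has a unique stationary law. Under it, the density of $\mathbf Z_t$ relative to $q^{\otimes D}$ lies between $2^{-D}$ and $(3/2)^D$. By the chain rule and the $\chi^2$ bound, the Kullback–Leibler divergence between samples from two chains with the same $q$ is at most

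$$C+Cn\int(g-g')^2\,dq^{\otimes(D+1)}.\tag{3.2}$$

We use Fano's lemma in the following form. If $N\ge16$ laws have pairwise divergences at most $\frac14\log N$, then every rule for choosing among them errs with probability at least $1/2$ under one of them.

In every construction $q\ge1/4$ on $[-1,1]$, and the predictors depend only on the projection of $\mathbf z$ onto $[-1,1]^D$. Assumption 2 therefore follows from ordinary Lipschitz bounds.

Let $r>0$ be small. In dimension $l$, put $b_\xi(\mathbf u)=(1-|\mathbf u-\xi|/r)_+$, where $\xi$ ranges over a $2r$-separated subset of $[-1/2,1/2]^l$ with at least $(2r)^{-l}$ points.

**LEMMA 3.1.** *Relation* (2.2) *holds with $\delta_n$ in place of $n^{-1/\kappa}$.*

PROOF. Let $q$ be uniform on $[-1,1]$. Use the chains of order $d$ with $g(\mathbf x,y)=y\{x_d+rb_\xi(\mathbf x)\}/4$, the arguments being projected onto $[-1,1]$. With $\varphi_0(\mathbf x)=x_d$,

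$$12\,\varphi_i(\mathbf x)=\varphi_{i-1}(\mathbf x)+rE\{b_\xi(\mathbf X_{i-1})\mid\mathbf X_0=\mathbf x\}.$$

For $i\ge2$ the expectation is at most $Cr$, because $X_{i-1}$ has a bounded conditional density. Hence $\theta(\mathbf x)=12^{-m}\{x_d+rb_\xi(\mathbf x)\}+O(r^2)$, and distinct $\xi$ give predictors at distance at least $cr$.

Since $g$ is uniformly Lipschitz, so are the $\varphi_i$, by induction. The bound (3.2) is at most $C+Cnr^{d+2}$. Take $r=c\delta_n$ and apply Fano's lemma. □

For the remaining constructions put $\varepsilon=r^w$ and $B=r^{1-w}$, so that $\varepsilon B=r$ and $\varepsilon B^v=1$. Let

$$q=\tfrac{1-\varepsilon}2\,I(|y|\le1)+\tfrac\varepsilon2\,I(B\le|y|\le B+1),\qquad\zeta(y)=\operatorname{sign}(y)\,I(|y|\ge B).$$

Then $\int|y|^vq\le1+2^v$, $\int\zeta q=0$, and $r'=\int y\zeta q$ lies in $[r,2r]$.

**LEMMA 3.2.** *Relation* (2.2) *holds with $n^{-1/\kappa}$ replaced by $(n^{-1}\log n)^{1/(k+w)}$ if $k\ge1$, and by $n^{-1/w}$ if $k=0$.*

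PROOF. If $k\ge1$, then $k=D-m+1$. Take $g=\frac12b_\xi(z_1,\dots,z_k)\zeta(y)$. For $i\le m$,

$$\varphi_i(\mathbf z)=\tfrac12r'\,b_\xi(z_i,\dots,z_{i+k-1}).$$

These functions are 1-Lipschitz. The last depends only on the final $k\le d$ coordinates, so it equals $\theta$. The bound (3.2) is at most $C+Cnr^{k+w}$. Apply Fano's lemma with $r=c(n^{-1}\log n)^{1/(k+w)}$.

If $k=0$, take $g=\pm\zeta/2$, so that $\theta=\pm r'/2$. The two sample densities agree unless some $|X_t|\ge B$, an event of probability at most $n\varepsilon$. Choose $r=(8n)^{-1/w}$. □

We turn to the main construction. Put $L=d+m$ and $S=L-D-1\ge0$. Note that $S=j\le d$ when $m\le D+1$.

Fix disjoint intervals $J_1,\dots,J_{L-1}\subset[0,1/2]$, each of length $1/(16DL)$. Inside $J_i$ choose disjoint open intervals of length $2r$, called *letters of type $i$*. Choose one letter if $i\le d$, and $\lfloor|J_i|/(2r)\rfloor$ letters if $d<i<L$. Each has $q$-mass at most $r$. The only letter of type $L$ is $\{B\le|y|\le B+1\}$. The remaining points are *blank*.

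For $0\le s\le S$, a *word of level $s$* is a product of $D$ letters of types $s+1,\dots,s+D$, in that order. Give each word a sign, with all words of level 0 receiving the same sign $\sigma_0$. Let $\sigma(\mathbf z)$ be the sign of the word containing $\mathbf z$.

Fix a nonzero odd Lipschitz function $\psi$ on $[-1,1]$ with $|\psi|\le1$, $\psi(1)=0$ and $\int u\psi(u)\,du=0$. On a letter of type $i<L$ with center $y_0$, set

$$e_i(y)=1-|y-y_0|/r,\qquad o_i(y)=\psi((y-y_0)/r).$$

Both functions are zero off the letters of type $i$. Define

$$H_0(\mathbf z)=\sigma_0\prod_{l=1}^De_l(z_l),\qquad H_s(\mathbf z)=\sigma(\mathbf z)\,o_{s+D}(z_D)\prod_{l=1}^{D-1}e_{s+l}(z_l)\quad(1\le s\le S),$$

and $H_{S+1}(\mathbf z)=\zeta(z_D)$. At each point at most one of these functions is nonzero. With $\mathbf z^+=(z_2,\dots,z_D,y)$, let

$$g(\mathbf z,y)=\frac12\sum_{s=0}^SH_s(\mathbf z)H_{s+1}(\mathbf z^+).\tag{3.3}$$

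As a function of $y$, $g$ vanishes at blank points and integrates to zero over each letter. So (3.1) holds. It also follows that *the letters occupied by the $X_t$ are i.i.d., with the law induced by $q$, whatever the signs*. Here blank counts as one further symbol.

**LEMMA 3.3.** *For all choices of signs, the chain* (3.3) *belongs to $\mathscr P$. If $\mathbf x^*$ is the vector of centers of the letters of types $1,\dots,d$, then $\sigma_0\theta(\mathbf x^*)\ge cr$.*

PROOF. Let $Qf(\mathbf z)=\int f(\mathbf z^+)p(y|\mathbf z)\,dy$, so that $\varphi_{i+1}=Q\varphi_i$. On each letter, $o_i$ is orthogonal to $1$ and to $y$. Therefore $\varphi_1=\frac12r'H_S$.

Let $1\le s\le S$, and let $W$ be a product of bounded nonnegative integer powers of the $e_{s+l}(z_l)$. As a function of $y$, $(H_sW)(\mathbf z^+)$ is odd about the center of each letter. Hence

$$Q(H_sW)(\mathbf z)=\tfrac12H_{s-1}(\mathbf z)\int(H_s^2W)(\mathbf z^+)q(y)\,dy=a\,H_{s-1}(\mathbf z)W'(\mathbf z),$$

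where $W'$ is a product of the same kind for level $s-1$. The number $a$ does not depend on the signs. It lies in $[c,1]$, since there are at least $c/r$ letters of type $s+D>d$. After $S$ steps we obtain

$$\varphi_{S+1}(\mathbf z)=a\,r\,\sigma_0\prod_{l=1}^De_l(z_l)^{n_l},$$

with $c\le a\le C$ and bounded integers $n_l\ge1$.

There remain $m-S-1=D-d$ steps. They integrate out the factors of types $D,D-1,\dots,d+1$ in turn. Now $g(\mathbf z,y)=0$ when $y$ has type at most $D$, so each step contributes a constant $\int e_l^{n_l}q\in[c,1]$. Thus $\varphi_m$ depends only on the last $d$ coordinates, and

$$\theta(\mathbf x)=a'r\,\sigma_0\prod_{l=1}^de_l(x_l)^{n_l},\qquad a'\ge c.$$

Finally, each $\varphi_i$ is $r$ times a function which is $(C/r)$-Lipschitz on each of a family of disjoint boxes, and which vanishes on their boundaries and outside them. So $\varphi_i$ is $C$-Lipschitz. □

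Now let the words of positive level receive independent fair signs. Let $P_+$ and $P_-$ be the resulting laws of $(X_1,\dots,X_n)$ for $\sigma_0=1$ and $\sigma_0=-1$.

**LEMMA 3.4.** *For small $r$, the total variation distance between $P_+$ and $P_-$ is at most*

$$\frac1{16}+Cnr^{d+w}\sum_{l=0}^{l^*}(Cnr^D)^l,\tag{3.4}$$

*where $l^*=S$ if $S\le d$, and $l^*=\infty$ otherwise.*

PROOF. The sample defines a graph on the words. Join a word of level $s$ to a word of level $s+1$ if, for some $D\le t<n$, the first contains $\mathbf Z_t$ and the second contains $\mathbf Z_{t+1}$. Let $\mathscr R$ be the union of the connected components of all words of level 0.

Let $E_0$ be the event that $X_1,\dots,X_D$ are not all blank. Let $E_1$ be the event that, for some $t<n$, $\mathbf Z_t$ lies in a word of $\mathscr R$ of level $S$ and $X_{t+1}$ has type $L$. Both events depend only on the letters, so their probabilities do not depend on the signs. Also $P(E_0)\le1/32+D\varepsilon\le1/16$.

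Fix a sample outside $E_0\cup E_1$. Since $p(y|\mathbf z)=q(y)$ at blank $y$, its density given the signs is

$$\prod_{t=1}^nq(X_t)\prod_{t=D}^{n-1}\{1+g(\mathbf Z_t,X_{t+1})\}.$$

Reverse the signs of all words in $\mathscr R$. A nonzero term of (3.3) with $s<S$ contains the product of the signs at the two ends of an edge, and this product is unchanged. A nonzero term with $s=S$ involves only a word outside $\mathscr R$. So the density is unchanged.

The reversal is a bijection between the sign choices with $\sigma_0=1$ and those with $\sigma_0=-1$. Hence the densities of $P_+$ and $P_-$ agree outside $E_0\cup E_1$, and it remains to bound $P(E_1)$.

A *run* is a time interval of length at least $D$ that is occupied by letters whose types increase by one at each step. Runs have length at most $L$, and distinct maximal runs are disjoint. Every edge of the graph is observed within a maximal run.

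On $E_1$ there are therefore maximal runs $I_0,\dots,I_l$ with the following properties:

- $I_0$ contains a word of level 0;
- each two successive runs contain a common word;
- $I_l$ ends with the letter of type $L$.

Take $l$ minimal. Then the runs are distinct, and hence disjoint.

If $S\le d$, a word of level $s\ge1$ has only one possible neighbor of level $s-1$, because there is only one letter of type $s$. A simple path that has gone up a level can then never go down again. So a simple path from level $S$ to level 0 has exactly $S$ edges. Counting also the transition to the letter of type $L$, we get $l\le S$.

For given $l$, there are at most $(Cn)^{l+1}$ ways to specify the disjoint intervals, their types and the levels of the common words. Fix such a specification, and reveal the i.i.d. letters one interval at a time. The first $d$ letters of $I_0$ are prescribed, which has probability at most $r^d$. In each later interval $D$ letters are prescribed by the preceding one, which has conditional probability at most $r^D$. The last letter of $I_l$ is not among these, and it has type $L$ with probability $\varepsilon$. Thus

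$$P(E_1)\le\sum_{l\le l^*}(Cn)^{l+1}r^{d+lD+w}.\qquad\square$$

PROOF OF THEOREM 2.1. Suppose that (3.4) is at most $1/2$. Then every estimator satisfies

$$P_+[\tilde\theta_n(\mathbf x^*)\le0]+P_-[\tilde\theta_n(\mathbf x^*)>0]\ge\tfrac12.$$

By Lemma 3.3, under some member of $\mathscr P$ its error is at least $cr$ with probability at least $1/4$.

If $m\le D+1$, then $l^*=j$, and the second term of (3.4) is at most $C(nr^{d+w}+n^{j+1}r^{d+w+jD})$. We may then take $r=cn^{-1/\kappa_1}$, where $\kappa_1$ is the minimum appearing in (2.1). Together with Lemmas 3.1 and 3.2, this proves (i) for $m\le D+1$. If $D\le d+1$, then $\kappa=\max(d+2,k+w)$, and those two lemmas suffice.

For (ii), take $r=cn^{-1/\min(d+w,D)}$ with $c$ small. Then $Cnr^D\le1/2$ and (3.4) is at most $1/2$. Combine this with the same two lemmas. □

## 4. Preliminaries and proofs for the estimators

We say that a bound holds *with high probability* if its failure probability can be made $O(n^{-A})$, uniformly over $\mathscr P$, for any fixed $A$ by adjusting its constants. Polynomially many such bounds may be imposed at once. Let $\mathscr F_t$ be the σ-field generated by the $X_u$, $u\le t$.

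**LEMMA 4.1.** *Let Assumption* 1 *hold. Let $l\le D+m$, $|f|\le1$ and $\int f^2dq^{\otimes l}\le s^2$. Put $\xi_t=f(X_{t+1},\dots,X_{t+l})$, and let $\bar f$ be its stationary mean. Conditionally on $\mathscr F_0$, with high probability,*

$$\max_{N\le n}\Big|\sum_{t=0}^{N-1}(\xi_t-\bar f)\Big|\le C\big(s\sqrt{n\log n}+\log n\big).$$

The proof is in the Appendix.

If $v>2$, replace $v$ by 2. This enlarges $\mathscr P$ and leaves $\kappa=d+2$. So assume $v\le2$, and take

$$h=(n^{-1}\log n)^{1/\kappa},\qquad B=h^{1-w}.$$

Since $B^{1-v}=h$, Assumption 1 gives

$$E\{|X_{t+1}-\tau(X_{t+1})|\mid\mathscr F_t\}\le Ch,\qquad E\{\tau(X_{t+1})^2\mid\mathscr F_t\}\le CB^{2-v}=CBh.\tag{4.1}$$

Apply Lemma 4.1 to the half-lines ending at $n$ equally spaced quantiles of $X_0$. With high probability, the empirical distribution function of segment 0 has error $O(\sqrt{n^{-1}\log n})=o(h)$. Every grid interval then has $q$-mass between $ch$ and $Ch$. Those that meet $[-1/2,1/2]$ have length at most $Ch$. We condition on such a segment 0.

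By Assumption 2, each $\varphi_i$ varies by at most $Ch$ on a cell. So does $\theta$ on a cell that meets $\mathbf C$.

Let $N$ be the number of $t\in T_i$, $i\ge1$, at which $l$ specified consecutive members of $X_{t-D+1},\dots,X_{t+1}$ fall in a given cell. By Lemma 4.1, with high probability,

$$cnh^l-C\log n\le N\le C(nh^l+\log n).\tag{4.2}$$

For small $\gamma$, the sets $T_1(\mathbf x)$ thus have $\nu_1$ elements. If $\kappa>D$, then $nh^D/\log n\to\infty$, and the sets $T_i(\mathbf z)$ have $\nu$ elements.

Suppose $\kappa>D$ and fix $\mathbf x\in\mathbf C$. Define weights by $\lambda_t=1/\nu_1$ for $t\in T_1(\mathbf x)$, and

$$\lambda_t=\nu^{-1}\sum\{\lambda_u:\ u\in T_i,\ \mathbf Z_{u+1}\text{ is in the cell of }\mathbf z\}\qquad\text{for }t\in T_{i+1}(\mathbf z).\tag{4.3}$$

All other weights are zero. Each $\lambda_t$ is $\mathscr F_t$-measurable. The weights in each $T_i$ sum to at most 1, and to exactly 1 under (4.2). Unwinding Definition 2.1 gives

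$$\hat\theta_n(\mathbf x)=\sum_{t\in T_m}\lambda_t\,\tau(X_{t+1}).$$

Let $\Lambda_1=1/\nu_1$, and let $\Lambda_{i+1}$ be the maximum over $\mathbf z$ of the right side of (4.3). Then $\Lambda_i$ bounds the weights in $T_i$ and is determined by the earlier segments.

**LEMMA 4.2.** *Let $\kappa>D$. With high probability, $\Lambda_i\le C/(nh^d)$ for all $i$, and*

$$\Lambda_m\le C\,\frac{(h+h^{\kappa-D})^j}{nh^d}\le\frac{Ch^w}{\log n}.$$

PROOF. By (4.2), the sum in (4.3) has at most $Cnh^D$ terms. Hence $\Lambda_{i+1}\le C\Lambda_i$.

Suppose $t\in T_i$ and $\lambda_t>0$. By induction on $i$, coordinate $l$ of $\mathbf Z_t$ lies in the grid interval of $x_{l+i-1-D+d}$ whenever this subscript is between 1 and $d$. In particular, for $D-d<i\le D$ the interval of the first coordinate is prescribed.

For these $i$, the nonzero terms in (4.3) are visits to a single $(D+1)$-dimensional cell. By (4.2),

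$$\Lambda_{i+1}\le C\Lambda_i\,\frac{nh^{D+1}+\log n}{nh^D}=C\Lambda_i(h+h^{\kappa-D}).$$

Exactly $j$ of the indices $1,\dots,m-1$ are of this kind, which gives the first bound on $\Lambda_m$.

The second bound needs $\kappa-d+j\ge w$ and $\kappa-d+j(\kappa-D)\ge w$. The former says that $\kappa\ge k+w$. The latter holds if $\kappa\ge(d+w+jD)/(j+1)$. It also holds if $\kappa\ge d+w$, because $\kappa>D$. □

PROOF OF THEOREM 2.2. First let $\kappa>D$. Put

$$A_i=\sum_{T_i}\lambda_t\,\varphi_{m+1-i}(\mathbf Z_t),\qquad A_i'=\sum_{T_i}\lambda_t\,\varphi_{m-i}(\mathbf Z_{t+1})\quad(i<m),\qquad A'_m=\hat\theta_n(\mathbf x).$$

We show that, with high probability, successive members of $\theta(\mathbf x),A_1,A_1',\dots,A_m,A_m'$ differ by at most $Ch$. Note that $\log n/(nh^d)\le h^2$.

Let $\Delta$ be the cell of $\mathbf x$. The variables $I(\mathbf X_t\in\Delta)\{\varphi_m(\mathbf Z_t)-\theta(\mathbf X_t)\}$ are bounded and have stationary mean zero. Lemma 4.1 with $s^2=Ch^d$ gives $|A_1-\theta(\mathbf x)|\le Ch$.

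The sums $A_i'$ and $A_{i+1}$ average the same function and give the same mass to each cell. Hence $|A_i'-A_{i+1}|\le Ch$.

For $i<m$, $A_i'-A_i$ is a sum of martingale differences. Given the earlier segments, its increments and its total conditional variance are at most $C\Lambda_i$. Lemmas A.1 and 4.2 bound it by $Ch$.

By (4.1), $A'_m-A_m$ is within $Ch$ of a martingale sum whose increments are at most $2B\Lambda_m$ and whose total conditional variance is at most $CBh\Lambda_m$. Lemma 4.2 gives $B\Lambda_m\log n\le Ch$. So, by Lemma A.1,

$$|A'_m-A_m|\le C\big(h+\sqrt{Bh\Lambda_m\log n}+B\Lambda_m\log n\big)\le Ch.$$

A union bound over the cells $\Delta$ completes this case.

Now let $\kappa\le D$. The fraction in (2.1) is a weighted mean of $d+w$ and $D$, with positive weight on $d+w$. If $d+w$ exceeded $D$, then so would $\kappa$. Hence $d+w\le D$, and $\kappa\ge d+w$.

Use $\hat\theta_n(\mathbf x)=\nu_1^{-1}\sum_{T_1(\mathbf x)}\tau(X_{t+m})$. The variables $I(\mathbf X_t\in\Delta)\{\tau(X_{t+m})-\theta(\mathbf X_t)\}$ are bounded by $CB$. By (4.1) they have mean $O(h^{d+1})$ and second moment $O(Bh^{d+1})$. Apply Lemma 4.1 after dividing them by $CB$. Since $B\log n/(nh^d)\le h$, the error is at most $Ch$. □

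PROOF OF THEOREM 2.3. (i) Apply Theorem 2.2 with $1+1/(j+1)$, which is less than $v$, in place of $v$. Then $\kappa=d+2>D$, $h=\delta_n$ and $B=\delta_n^{-(j+1)}$. By the Borel–Cantelli lemma, $\max_{t\le n}|X_t|=O(n^{1/v})=o(B)$ a.s. So the clipping eventually has no effect.

(ii) Choose $a$ with $v<a<(d+2)/(j+1)$. Let the $X_t$ be i.i.d. with density $\frac a2(1+|y|)^{-a-1}$, so that $\theta=0$. Put $y_n=n^{1/a}/\log n$.

The weights do not depend on $B$, and Lemma 4.2 with $\kappa=d+2$ gives $\Lambda_m\le C/(nh^k)$. Call $t\in T_m$ *heavy* if $\lambda_t\ge c_1/(nh^k)$ for some $\mathbf x\in\mathbf C$.

For each $\mathbf x$, the weights in $T_m$ are carried by times at which $k$ specified coordinates of $\mathbf Z_t$ lie in the intervals of $x_{j+1},\dots,x_d$. By (4.2) there are at most $Cnh^k$ such times. The weights sum to 1, so for small $c_1$ at least $cnh^k$ of these times are heavy. There are at least $ch^{-k}$ choices of the $k$ intervals. Hence, with high probability, at least $cn$ times are heavy.

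Let $\mathscr G$ be generated by segment 0 and by the grid intervals of all later observations. It determines the weights. Let $X_t'$ be copies of the later observations, conditionally independent given $\mathscr G$.

Given segment 0, the pairs $(X_t,X_t')$ are i.i.d. The top grid interval has mass at least $ch$, while $P[X_t>y_n]=o(h)$. Hence

$$P[X_t>2y_n,\ X_t'\le y_n]\ge c(\log n)^a/n.$$

Whether $t$ is heavy is known at time $t$. So, with probability tending to 1, some heavy $t$ has $X_{t+1}-X'_{t+1}>y_n$.

Given $\mathscr G$, the functions $\mathbf x\mapsto\lambda_t(X_{t+1}-X'_{t+1})$, $t\in T_m$, are independent and symmetric. For such random vectors $V_t$, Lévy's inequality states that $P[\max\|V_t\|>u]\le2P[\|\sum V_t\|>u]$. Here $\sum V_t$ is the difference of two copies of $\hat\theta_n$. Therefore

$$\liminf_n P\big[\|\hat\theta_n\|_\infty\ge cy_n/(nh^k)\big]\ge\tfrac14.$$

Finally, $y_n/(n\delta_n^{k+1})\to\infty$ because $1/a>(j+1)/(d+2)$.

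(iii) Use the same density with $v<a<d+2$. With probability tending to 1, some $t$ has $\mathbf X_t\in\mathbf C$ and $|X_{t+m}|>y_n$. Also, by Lemma 4.1 for a fixed grid of cubes, every ball of radius $\delta_n$ centered in $\mathbf C$ contains at most $Cn\delta_n^d$ lag vectors.

Condition on all $|X_u|$ and on the signs of the observations in $[-1,1]$. The weights are then fixed, and the sign of $X_{t+m}$ is fair and independent of the other signs. So with conditional probability at least $1/2$, the estimate at $\mathbf X_t$ has modulus at least $cy_n/(n\delta_n^d)$. This is of larger order than $\delta_n$. □

PROOF OF THEOREM 2.4. The chains of Section 3 satisfy the new condition, so only the upper bounds need proof. As before, assume $v\le2$. We make two changes to Definition 2.1.

First, use $\lceil1/h\rceil$ intervals of equal mass under the density $\frac{v-1}2(1+|y|)^{-v}$. Those that meet $[-1/2,1/2]$ have length and $q$-mass of order $h$. Let $\ell(y)$ be the minimum of 1 and the length of the interval containing $y$. Then $\ell(y)\le Ch(1+|y|)^v$, so

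$$E\{\ell(X_{t+1})\mid\mathscr F_t\}\le Ch.\tag{4.4}$$

Second, let $N_0(\Delta)$ be the number of $t\in T_0$ with $\mathbf Z_t\in\Delta$. If $N_0(\Delta)\ge h^{-1}\log n$, keep the cell $\Delta$ and use $\lfloor\gamma N_0(\Delta)\rfloor$ in place of $\nu$. Otherwise discard it, and set $\hat\varphi_i=0$ on it for $1\le i<m$.

Let $\pi(\Delta)=q^{\otimes d}(\Delta)$. By Lemma 4.1, with high probability each kept cell is visited of order $n\pi(\Delta)\ge ch^{-1}\log n$ times in every segment. Each discarded cell has $n\pi(\Delta)\le Ch^{-1}\log n$.

By the same lemma, the number of $u\in T_i$ with $\lambda_u>0$ and $\mathbf Z_{u+1}\in\Delta$ is at most $C\{n\pi(\Delta)+h^{-1}\log n\}$. For $i\le d$ this bound may be multiplied by $h$, since the interval of the first coordinate of $\mathbf Z_u$ is prescribed. Therefore

$$\Lambda_i\le Ch^{\min(i-1,d)}/(nh^d),$$

and the conclusions of Lemma 4.2 hold.

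At most $Ch^{-\min(i,d)}$ cells receive weight from $T_i$. By the preceding bounds, the total weight that falls into discarded cells is at most $Ch^{-1}\log n/(nh^d)\le Ch$.

Only the comparison of $A_i'$ with $A_{i+1}$ remains. Since $\varphi_{m-i}$ is bounded and Lipschitz, it varies by at most $C\sum_l\ell(z_l)$ on the cell of $\mathbf z$. So it suffices to show that

$$\sum_{T_i}\lambda_t\,\ell(X_{t+1-l})\le Ch,\qquad0\le l<d.$$

For $l=0$ this follows from (4.4) and Lemma A.1. For $l>0$ and $i=1$ it holds because $\mathbf X_t$ lies in the cell of $\mathbf x$. For $l>0$ and $i>1$, the sum is at most the corresponding sum for $(i-1,l-1)$, by (4.3) and because $\ell$ is constant on grid intervals. Induction gives the claim.

The rest of the proofs of Theorems 2.2 and 2.3(i) is unchanged. □

## APPENDIX

We use the following inequality of Freedman (1975).

**LEMMA A.1.** *Let $\eta_t$ be martingale differences with $|\eta_t|\le b$, whose conditional variances sum to at most $V$. Then*

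$$P\Big[\Big|\sum\eta_t\Big|\ge u\Big]\le2\exp\{-u^2/(2V+2bu)\}.$$

PROOF OF LEMMA 4.1. Write $E(\xi_t\mid\mathscr F_t)=u(\mathbf Z_t)$. By Assumption 1, $E(\xi_t^2\mid\mathscr F_t)\le M^ls^2$, so $|u|\le Cs$. Within each residue class of $t$ modulo $l$, the variables $\xi_t-u(\mathbf Z_t)$ are martingale differences. Lemma A.1 bounds their sum by $C(s\sqrt{n\log n}+\log n)$.

Let $Q$ be the transition operator of $\mathbf Z_t$. The kernel $Q^D$ dominates $M^{-D}q^{\otimes D}$, so

$$\sup|Q^i(u-\bar f)|\le Cs(1-M^{-D})^{\lfloor i/D\rfloor}.$$

Hence $U=\sum_{i\ge0}Q^i(u-\bar f)$ satisfies $|U|\le Cs$ and $U-QU=u-\bar f$. It follows that

$$\sum_{t<N}\{u(\mathbf Z_t)-\bar f\}=U(\mathbf Z_0)-U(\mathbf Z_N)+\sum_{t<N}\{U(\mathbf Z_{t+1})-QU(\mathbf Z_t)\}.$$

Lemma A.1 bounds this by $Cs\sqrt{n\log n}$. A union bound over $N\le n$ completes the proof. □
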